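# Convergence of the Robust EM-like Algorithm for the Partially Linear Zero-Inflated Poisson Model: Three Obstructions and a Stable Version

Claude

*Autonomous unpublished manuscript*

**Abstract.** Llop, Bergesio and Yao fit the partially linear zero-inflated Poisson model with an EM-like algorithm that combines a three-step kernel procedure, a bounded loss and leverage weights. We ask whether the true parameter attracts the iterates when the model is correct. Each of the three ingredients can prevent this on its own. The local rate depends on the origin of the covariates and can grow linearly when they are translated. Every bounded, strictly increasing deviance loss makes the true parameter unstable for some small Poisson means. Separate weights for the two components can also cause instability, and we find the exact worst-case rate over all designs. We then give a robust modification that is locally convergent for every design. Its sample iterates are strongly consistent, and contamination of the responses changes the error bound only linearly.

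## 1. Introduction

Counts with a surplus of zeros are often described by zero-inflated Poisson (ZIP) regression [1]. In its partially linear version (PLZIP) [2], the response given $\mathbf v=(\mathbf x,\mathbf z,t)\in\mathbb R^p\times\mathbb R^q\times[0,1]$ satisfies

$$y\sim\pi\,\delta_0+(1-\pi)\,\mathcal P(\lambda),\qquad \operatorname{logit}\pi=\mathbf z^\top\gamma_0,\qquad \log\lambda=u_0=\mathbf x^\top\beta_0+m_0(t).$$

The parameter $\theta=(\beta,\gamma,m)$ lies in $\Theta=\mathbb R^p\times\mathbb R^q\times C[0,1]$, normed by $|\beta|+|\gamma|+\|m\|_\infty$.

Hall and Shen [3] made ZIP regression resistant to outliers by keeping the E step of the EM algorithm and robustifying the M step. Llop, Bergesio and Yao [4] extended this idea to the PLZIP model, with the three-step procedure of Boente and Rodriguez [5] as the M step.

For the classical EM algorithm, the local rate is a fraction of missing information, so it is below one in a regular parametric model [6]. This argument is lost once the M step is changed. Rosen, Jiang and Tanner [7] showed that if such an algorithm converges, its limit solves an unbiased estimating equation. Theorem 3.1 of [4] is a statement of the same kind. Elashoff and Ryan [8] treat convergence through the general theory of iterative methods. The consistency results of [4] hold the parameter of the E step fixed and assume that the true value minimizes the resulting criteria, so they do not cover the feedback between the two steps.

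This article asks whether that feedback is stable: **if the model is correct and the algorithm starts near $\theta_0$, is it attracted to $\theta_0$?** We find three independent obstructions.

1. The three-step M step depends on where the origin of $\mathbf x$ is placed. A translation can make the rate arbitrarily large, even for the unweighted likelihood (Theorem 3.1).
2. Bounded deviance losses make $\theta_0$ unstable at some small means, and the population estimating equations then have a second solution (Theorem 3.2).
3. Using different leverage weights in the two components can make $\theta_0$ unstable. Theorem 3.3 gives the exact worst-case rate.

Three corresponding changes give an algorithm that is locally convergent for every design (Theorem 3.4).

Section 2 linearizes the algorithm and Section 3 studies its convergence. Section 4 transfers the results to samples, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the Appendix.

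## 2. The algorithm and its linearization

We write $E_0$ for expectation under the true model and $E_\lambda$ for expectation over $Y\sim\mathcal P(\lambda)$. The probabilities of $\mathcal P(e^u)$ are $p_j(u)$. Those of its zero-truncated version are $p_j^+(u)$, $j\ge1$, with mean $\lambda_+=\lambda/(1-e^{-\lambda})$ when $\lambda=e^u$. Let $\rho(y,u)$ be a loss and $\Psi=\partial\rho/\partial u$. The following conditions are assumed throughout.

- **A1.** The vector $\mathbf v$ has compact support $\mathcal V$. The density of $t$ is bounded away from $0$ and $\infty$ on $[0,1]$, and the law of $(\mathbf x,\mathbf z)$ given $t=\tau$ is weakly continuous in $\tau$. The matrices $E_0\mathbf z\mathbf z^\top$ and $\operatorname{Cov}(\mathbf x\mid t=\tau)$, $\tau\in[0,1]$, are nonsingular.
- **A2.** The weights $\omega_1,\omega_2$ are positive continuous functions of $(\mathbf x,\mathbf z)$.
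- **A3.** On each bounded interval of $u$, the quantities $|\rho(y,u)|$, $|\Psi(y,u)|$ and the Lipschitz constant of $\Psi(y,\cdot)$ are bounded by a polynomial in $y$. For each $\lambda>0$, the only minimizer of $E_\lambda\rho(Y,\cdot)$ is $\log\lambda$, and
$$a(\lambda)=-E_\lambda[(Y-\lambda)\Psi(Y,\log\lambda)]>0.$$

### 2.1. The population algorithm

Given $\theta$, the E step computes

$$w_\theta=\frac{\mathbb 1\{y=0\}}{1+\exp(-\mathbf z^\top\gamma-e^{\mathbf x^\top\beta+m(t)})},\qquad \mathcal L_\theta(u)=(1-w_\theta)\rho(y,u)\,\omega_1 .$$

Given also a continuous centring function $\mathbf c:[0,1]\to\mathbb R^p$, the M step computes $M(\theta)=(\beta',\gamma',m')$ as follows.

*Step 1.* The pair $(\tilde\beta(\tau),\tilde m(\tau))$ minimizes $E_0[\mathcal L_\theta(\mathbf x^\top\mathbf b+\eta)\mid t=\tau]$ over $(\mathbf b,\eta)$.

*Step 2.* The vectors $\beta'$ and $\gamma'$ minimize, over $\mathbf b$ and $\mathbf g$ respectively,

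$$E_0\,\mathcal L_\theta\big((\mathbf x-\mathbf c(t))^\top\mathbf b+\mathbf c(t)^\top\tilde\beta(t)+\tilde m(t)\big),\qquad E_0\big[(\log(1+e^{\mathbf z^\top\mathbf g})-w_\theta\,\mathbf z^\top\mathbf g)\,\omega_2\big].$$

*Step 3.* The value $m'(\tau)$ minimizes $E_0[\mathcal L_\theta(\mathbf x^\top\beta'+\eta)\mid t=\tau]$ over $\eta$.

Each minimum is taken over a fixed compact set containing the true values in its interior.

The algorithm of [4] has $\mathbf c=\mathbf 0$. A constant $\mathbf c$ amounts to running that algorithm on the covariates $\mathbf x-\mathbf c$ with the same weights. This translation changes neither the model nor weights based on Mahalanobis distances.

To define one further choice, put

$$\alpha_1=(1-\pi)\,a(\lambda)\,\omega_1,\qquad \alpha_2=\pi(1-\pi)\,\omega_2 .$$

Let $\mathbb E_k$, $\operatorname{Cov}_k$ and $\operatorname{Var}_k$ refer to the law of $\mathbf v$ reweighted proportionally to $\alpha_k$. Set $\mu(t)=\mathbb E_1[\mathbf x\mid t]$ and $\Sigma(t)=\operatorname{Cov}_1(\mathbf x\mid t)$. The **centred algorithm** uses

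$$\mathbf c_\theta(\tau)=E_0[\alpha_{1,\theta}\,\mathbf x\mid t=\tau]\,/\,E_0[\alpha_{1,\theta}\mid t=\tau],$$

where $\alpha_{1,\theta}$ is $\alpha_1$ evaluated at the current iterate. Thus $\mathbf c_{\theta_0}=\mu$. From now on, $\mathbf c$ is either constant or this choice.

### 2.2. Deviance losses

Let $q_j(u)$ be either $p_j(u)$ or $p_j^+(u)$. Put $\hat q_j=\sup_uq_j(u)$ and $d_j(u)=\log(\hat q_j/q_j(u))$. Let $\phi$ have a positive, bounded, Lipschitz derivative $\varphi$ on $[0,\infty)$. The loss of Bianco–Yohai type [9, 10] is

$$\rho_\phi(j,u)=\phi(d_j(u))+G(u),\qquad G'=-\sum_jq_j\,\varphi(d_j)\,d_j' .$$

We write $\rho_\phi$ for the Poisson version and $\rho_\phi^+$ for the truncated one. The CH loss of [4], taken from Croux and Haesbroeck [11], has $\varphi(s)=\exp(-\sqrt{\max(s,0.5)})$.

Uniqueness of the minimizer in A3 is assumed in [4], and it is verified in [10] for logistic and gamma responses. We know of no proof for Poisson responses. The next lemma supplies one by identifying the loss as a separable Bregman score [12] with base measure $\hat q$.

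**Lemma 2.1.** *Up to a constant, $G(u)=\sum_j\hat q_j\int_{d_j(u)}^\infty e^{-s}\varphi(s)\,ds$. For $u\neq u_0$,*

$$\sum_jq_j(u_0)\{\rho_\phi(j,u)-\rho_\phi(j,u_0)\}=\sum_j\hat q_j\int_{d_j(u_0)}^{d_j(u)}\big(e^{-d_j(u_0)}-e^{-s}\big)\varphi(s)\,ds>0 .$$

*This holds for both families. In particular, the Poisson loss satisfies A3.*

**Proof of Lemma 2.1.** The $j$-th term of the series for $G$ is at most $\|\varphi\|_\infty q_j(u)$. Its derivative is $-q_j\varphi(d_j)d_j'$, and these derivatives are summable locally uniformly. This proves the formula for $G$. The identity follows from $q_j(u_0)=\hat q_je^{-d_j(u_0)}$, and each integral in it is positive unless $d_j(u)=d_j(u_0)$.

In the Poisson case $d_j'=\lambda-j$. This gives the growth bounds and $a=\sum_jp_j\varphi(d_j)(j-\lambda)^2>0$. ∎

### 2.3. The derivative

Put $\psi=\psi(\lambda)=\Psi(0,\log\lambda)$ and

$$B=\frac1{1+\pi(e^\lambda-1)},\qquad A=\frac{\pi\lambda\psi}{a}\,B,\qquad \ell=\max_\tau\,\mathbb E_1\big[|A|\,\big|\,t=\tau\big].$$

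Since $E_\lambda\Psi(Y,\log\lambda)=0$, we have

$$1-A-B=\frac{\pi(e^\lambda-1)B}{a}\,\Delta,\qquad \Delta(\lambda):=a-\frac{\lambda\psi}{e^\lambda-1}=-\sum_{j\ge1}p_j\,(j-\lambda_+)\,\Psi(j,\log\lambda).\tag{1}$$

For a direction $\delta=(\delta_\beta,\delta_\gamma,\delta_m)\in\Theta$, define

$$g_1=\mathbf x^\top\delta_\beta+\delta_m(t),\quad g_2=\mathbf z^\top\delta_\gamma,\quad F_1=A(g_1+g_2/\lambda),\quad F_2=B(\lambda g_1+g_2),$$

$$\mathbf b(t)=\Sigma(t)^{-1}\operatorname{Cov}_1(\mathbf x,F_1\mid t),\qquad S(t)=\Sigma(t)+(\mu(t)-\mathbf c(t))(\mu(t)-\mathbf c(t))^\top ,$$

with $\mathbf c=\mu$ for the centred algorithm. Let $J\delta=\delta'$, where

$$\delta'_\beta=(\mathbb E_1S)^{-1}\mathbb E_1[S\,\mathbf b],\qquad \delta_\gamma'=(\mathbb E_2\mathbf z\mathbf z^\top)^{-1}\mathbb E_2[\mathbf zF_2],\qquad \delta_m'=\mathbb E_1[F_1\mid t]-\mu^\top\delta'_\beta .\tag{2}$$

The operator $J$ differs by a finite-rank operator from multiplication of $\delta_m$ by $\mathbb E_1[A\mid t]$. Outside the disc of radius $\ell$, its spectrum therefore consists of isolated eigenvalues [13]. We call the spectral radius $\operatorname{spr}(J)$ the *rate*.

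**Definition 2.1.** The point $\theta_0$ is *attracting* if all orbits of $M$ that start in some ball around $\theta_0$ converge to it geometrically. It is *unstable* if there is a closed ball $\mathcal B$ around $\theta_0$ such that all orbits starting in an open dense subset of $\mathcal B$ leave $\mathcal B$.

**Lemma 2.2.** *(a) Near $\theta_0$, the map $M$ is single-valued and takes values in $\Theta$, and $M(\theta_0)=\theta_0$. The Lipschitz constant of $M-J$ on a ball around $\theta_0$ tends to zero with the radius.*

*(b) If $\operatorname{spr}(J)<1$, then $\theta_0$ is attracting. If $\operatorname{spr}(J)>\max(1,\ell)$, then $\theta_0$ is unstable.*

The proof is in the Appendix.

## 3. Algorithm convergence

### 3.1. The origin of the covariates

When $\mathbf c=\mu$, formula (2) is the usual partialling out of $t$ [14]. The new predictor $g_1'$ is then the orthogonal projection of $F_1$, under $\mathbb E_1$, onto the functions $\mathbf x^\top\beta+m(t)$. For other centrings the projection is in general oblique.

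Let $V=\operatorname{Cov}_1(\mathbf x)$ and $\nu(t)=\mu(t)-\mathbb E_1\mathbf x$. For $\mathbf e\ne\mathbf 0$, define

$$\Lambda(t)=\Sigma(t)^{-1}\mathbb E_1\big[A(\mathbf x-\mu)(\mathbf x-\mu)^\top\mid t\big],\qquad C_{\mathbf e}=V^{-1}-\frac{V^{-1}\mathbf e\mathbf e^\top V^{-1}}{\mathbf e^\top V^{-1}\mathbf e},$$

and the $p\times p$ matrix $T_{\mathbf e}=C_{\mathbf e}\,\mathbb E_1[\nu(t)\,\mathbf e^\top\Lambda(t)]$.

**Theorem 3.1.** *Let $J_L$ be the derivative for the algorithm of [4] run on the covariates $\mathbf x-L\mathbf e$. Then*

$$\lim_{|L|\to\infty}\operatorname{spr}(J_L)/|L|=\operatorname{spr}(T_{\mathbf e}).$$

*Unless $T_{\mathbf e}$ is nilpotent, $\theta_0$ is therefore unstable for all large $|L|$.*

**Proof of Theorem 3.1.** Take $\mathbf c=L\mathbf e$ and write $\mu-\mathbf c=\nu-L\mathbf e_L$, where $\mathbf e_L\to\mathbf e$. Then

$$S=\Sigma+\nu\nu^\top-L\nu\mathbf e_L^\top-L\mathbf e_L\nu^\top+L^2\mathbf e_L\mathbf e_L^\top,\qquad \mathbb E_1S=V+L^2\mathbf e_L\mathbf e_L^\top .$$

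The Sherman–Morrison formula gives $(\mathbb E_1S)^{-1}\to C_{\mathbf e}$ and $(\mathbb E_1S)^{-1}\mathbf e_L=O(L^{-2})$. Hence

$$\delta'_\beta/L\to-C_{\mathbf e}\,\mathbb E_1[\nu\,\mathbf e^\top\mathbf b]\qquad\text{uniformly for }\|\delta\|\le1 .$$

So $J_L/L$ converges in norm to an operator whose range lies in the subspace $\{(\delta_\beta,\mathbf 0,-\mu^\top\delta_\beta)\}$. On this subspace $F_1=A(\mathbf x-\mu)^\top\delta_\beta$ and $\mathbf b=\Lambda\delta_\beta$, so the limit acts as $-T_{\mathbf e}$. The spectral radius is continuous at operators with finite spectrum [13], which gives the limit. Since $\ell$ does not depend on $L$, Lemma 2.2 gives the last claim. ∎

The matrix $T_{\mathbf e}$ vanishes if $p=1$, or if $\mu$ or $\Lambda$ is constant. Example 5.1 shows that a single three-level factor can make it non-nilpotent.

### 3.2. The bounded loss

For $\rho_\phi$, the term $G'$ cancels in (1), which leaves

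$$\Delta(\lambda)=\sum_{j\ge1}p_j\,\varphi(d_j)\,(j-\lambda)(j-\lambda_+).\tag{3}$$

The term $j=1$ is negative when $\lambda<1$. Boundedness of $\phi$ forces it to dominate for some means.

**Theorem 3.2.** *Let $\rho=\rho_\phi$ with $\phi$ bounded.*

*(a) There are arbitrarily small $\lambda$ with $\Delta(\lambda)<0$. For the CH loss, $\Delta(\lambda)<0$ for every $\lambda\le0.1$.*

*(b) Suppose that $\pi$ and $\lambda<1$ are constant, that $\mathbf z$ contains an intercept, and that $\Delta(\lambda)<0$. Then $\theta_0$ is unstable, whatever the weights and the centring. Moreover, the population estimating equations (the first-order conditions for $M(\theta)=\theta$) have a second solution, with constant Poisson mean $\lambda^*\in(\lambda,1)$.*

The proof is in the Appendix. The unstable eigenvalue found there is close to one for small $\lambda$, so the drift can be slow.

**Remark 3.1.** The other loss used in [4] is the MT loss $\phi_{MT}(\sqrt y-f(\lambda))$ of Valdora and Yohai [15]. Here $\phi_{MT}(s)=1-(1-s^2/2.9^2)_+^4$, and $f(\lambda)$ minimizes $E_\lambda\phi_{MT}(\sqrt Y-\cdot)$. By the implicit function theorem, $f$ is $C^2$ near $0$, with $f(0)=0$ and $f'(0)=\phi_{MT}'(1)/\phi_{MT}''(0)>0$. Thus A3 holds on a range of small means, and (1) gives

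$$\Delta(\lambda)=\tfrac12f'(0)\,\{\phi_{MT}'(\sqrt2)-\phi_{MT}'(1)\}\,\lambda^3+O(\lambda^4).$$

Since $\phi_{MT}'(\sqrt2)/\phi_{MT}'(1)=\sqrt2\,(6.41/7.41)^3<0.92$, this is negative for small $\lambda$. The instability in (b) therefore also holds for the MT loss when the M step is confined to that range.

### 3.3. The leverage weights

Call $\xi=(\lambda,\pi,\omega_1/\omega_2)$ the *type* of a covariate value. For types with $\psi>0$, define

$$s=\frac12\log\frac{\psi\,\omega_1}{\lambda\,\omega_2},\qquad R(\xi,\kappa)=\frac{A+B}2+\sqrt{\frac{(A+B)^2}4+AB\sinh^2(s-\kappa)} .$$

**Theorem 3.3.** *Let $\mathcal S$ be a compact set of types with $\psi>0$. Over all dimensions, models and weights whose types lie in $\mathcal S$, the largest rate of the centred algorithm is exactly*

$$R^*(\mathcal S)=\min_{\kappa\in\mathbb R}\ \max_{\xi\in\mathcal S}R(\xi,\kappa).$$

*It is attained in a model where $(\mathbf x,\mathbf z)$ takes four values and is independent of $t$. In that model the algorithm of [4] has the same rate, and $\theta_0$ is unstable if $R^*(\mathcal S)>1$.*

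In particular, the rate is below one for all these models if and only if a single $\kappa$ satisfies

$$AB\sinh^2(s-\kappa)<1-A-B\qquad\text{on }\mathcal S.\tag{4}$$

The proof uses compressions to $2\times2$ matrices, as in the theory of the quadratic numerical range [16], and a diagonal scaling of the kind used in robust control [17].

**Proof of Theorem 3.3.** Fix $\kappa$ and put $\mathbf f=(f_1,f_2)^\top=(e^{-\kappa}\sqrt{\alpha_1}\,g_1,\sqrt{\alpha_2}\,g_2)^\top$. Substitution gives

$$\begin{pmatrix}e^{-\kappa}\sqrt{\alpha_1}\,F_1\\ \sqrt{\alpha_2}\,F_2\end{pmatrix}=N\mathbf f,\qquad N=\begin{pmatrix}A&\sqrt{AB}\,e^{s-\kappa}\\ \sqrt{AB}\,e^{\kappa-s}&B\end{pmatrix}.$$

The largest eigenvalue of $(N+N^\top)/2$ is $R(\xi,\kappa)$.

*Upper bound.* Since $\ell\le\max_{\mathcal S}A<R^*$, it suffices to bound eigenvalues. Let $J\delta=\zeta\delta$ with $\delta\neq0$ complex. Both updates are orthogonal projections, so $\zeta E_0[\alpha_k|g_k|^2]=E_0[\alpha_kF_k\bar g_k]$ for $k=1,2$. Hence $\zeta E_0|\mathbf f|^2=E_0[\bar{\mathbf f}^\top N\mathbf f]$, and $E_0|\mathbf f|^2>0$ by A1. The entries of $N$ are positive, so $|\bar{\mathbf f}^\top N\mathbf f|\le R(\xi,\kappa)|\mathbf f|^2$. Thus $|\zeta|\le\max_{\mathcal S}R(\cdot,\kappa)$ for every $\kappa$.

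*Attainment.* Let $\kappa$ be optimal. There are maximizing types $\xi_1,\xi_2$ with $s_1\le\kappa\le s_2$. Otherwise, by compactness, a small change of $\kappa$ would lower the maximum. If either type has $s=\kappa$, use it for both.

Let $\mathbf f^{(k)}$ be a positive eigenvector of $(N+N^\top)/2$ at $\xi_k$, with eigenvalue $R^*$. Choose a random index $k\in\{1,2\}$, with both probabilities positive, such that

$$E\Big[\sqrt{A_kB_k}\,\sinh(s_k-\kappa)\,f_1^{(k)}f_2^{(k)}\Big]=0.\tag{5}$$

Let $\sigma$ be a uniform random sign and $t$ be uniform on $[0,1]$, with $k,\sigma,t$ independent. Take $\omega_2=1$, so that $\xi_k$ determines $\omega_1$, $\alpha_1$ and $\alpha_2$. Set

$$\mathbf x=\big(k,\ \sigma e^{\kappa}f_1^{(k)}/\sqrt{\alpha_1}\big)^\top,\qquad \mathbf z=\big(1,\ k,\ \sigma f_2^{(k)}/\sqrt{\alpha_2}\big)^\top .$$

Give the last coordinates true coefficient zero. Choose the other coefficients and a constant $m_0$ so that the type is $\xi_k$. Then A1 holds. Since $S(t)$ is constant, $J$ does not depend on the centring.

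Let $\delta$ equal one in the last coordinates of $\beta$ and $\gamma$, and zero elsewhere. Then $\mathbf f=\sigma\mathbf f^{(k)}$. Each $F_i$ is odd in $\sigma$, so its projection is $g_i$ multiplied by $E[f_i(N\mathbf f)_i]/E[f_i^2]$. By (5), the antisymmetric part of $N$ contributes nothing to this ratio, which therefore equals $R^*$. Hence $J\delta=R^*\delta$, and Lemma 2.2 gives the last claim. ∎

Since $s$ also involves $\psi/\lambda$, the theorem restricts the loss even when there are no weights. It shows that the boundedness required by condition C1 of [4] is an obstruction beyond the deviance family.

**Corollary 3.1.** *Let $\rho$ be any bounded loss satisfying A3, with $\psi(\lambda)>0$ for all small $\lambda$. Then there is a model with $\omega_1=\omega_2=1$ in which $\theta_0$ is unstable, with or without centring.*

**Proof of Corollary 3.1.** Suppose not. Fix $\pi$ and a small $\lambda_1$, and apply Theorem 3.3 to the two types with means $\lambda_1$ and $\lambda<\lambda_1$. Some $\kappa$ satisfies the non-strict form of (4) at both types, that is,

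$$AB\cosh^2(s-\kappa)\le(1-A)(1-B).$$

At $\lambda_1$, this bounds $\kappa$ independently of $\lambda$. At $\lambda$, it gives $ABe^{2\kappa-2s}\le4(1-B)$, or

$$a(\lambda)\ge e^{2\kappa}B\lambda^2/\{4(e^\lambda-1)\}.$$

Thus $a(\lambda)/\lambda\ge\epsilon>0$ for all $\lambda<\lambda_1$. Since $a=-\lambda E_\lambda\Psi(Y+1,\log\lambda)$, we obtain, with $\lambda=e^u$,

$$\frac d{du}E_\lambda\rho(Y+1,u)=-\frac a\lambda+E_\lambda[(Y-\lambda)\rho(Y+1,u)]\le-\epsilon+2\lambda\|\rho\|_\infty .$$

So $E_\lambda\rho(Y+1,u)\to\infty$ as $u\to-\infty$, which contradicts boundedness. ∎

### 3.4. A stable algorithm

Condition (4) holds for every design if $s$ is constant and $\Delta>0$. Both can be arranged by keeping the likelihood of the event $\{y=0\}$ and robustifying only the size of a positive count. Robust fitting of the zero-truncated law is familiar from hurdle models [18]. Define

$$\rho^*(0,u)=e^u,\qquad \rho^*(y,u)=-\log\big(1-e^{-e^u}\big)+\rho_\phi^+(y,u)\quad(y\ge1).$$

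The **modified algorithm** is the centred algorithm with loss $\rho^*$ and one common weight $\omega_1=\omega_2=\omega(\mathbf x,\mathbf z)$. The product of the two original weights is one possible choice. Like the algorithm of [4], it needs no nested optimization.

For $\phi(s)=s$, the loss $\rho^*$ is the negative Poisson log-likelihood up to a function of $y$. For the CH function, $\rho^*$ and its score are bounded in $y$, locally uniformly in $u$. The loss is unbounded in $u$, as Corollary 3.1 requires.

**Theorem 3.4.** *The loss $\rho^*$ satisfies A3. In every model satisfying A1 and A2, the modified algorithm has*

$$\max\{\operatorname{spr}(J),\ell\}\le\max_{\mathcal V}\,(A+B)<1 .$$

*In particular, $\theta_0$ is attracting.*

**Proof of Theorem 3.4.** The expected loss is a Bernoulli cross-entropy plus a positive multiple of the expectation of $\rho_\phi^+$ under the truncated law. Both are uniquely minimized at the true value, the second by Lemma 2.1. The growth bounds follow as in that lemma.

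Here $\psi=\lambda$. With $d_j$ the truncated deviance, (1) gives

$$\Delta=\sum_{j\ge1}p_j\,\varphi(d_j)\,(j-\lambda_+)^2>0 .$$

Hence $a=\Delta+\lambda^2/(e^\lambda-1)>0$ and $0<A<A+B<1$. Since $s=0$, Theorem 3.3 with $\kappa=0$ completes the proof. ∎

**Remark 3.2.** Omitting any one of the three changes allows an unstable model, by Example 5.1, Theorem 3.2 and Theorem 3.3. One can also remove the feedback by ignoring zeros when fitting $(\beta,m)$, which gives $A=0$. That choice discards the information about $\lambda$ carried by the zeros.

## 4. Asymptotic properties

Let $(y_i,\mathbf v_i)$, $i\le n$, be a random sample, and let

$$W_{i,n}(\tau)=K\big((\tau-t_i)/h_n\big)\Big/\sum_jK\big((\tau-t_j)/h_n\big).$$

The sample map $M_n$ replaces $E_0$ by the sample average $P_n$. It replaces $E_0[\,\cdot\mid t=\tau]$ by the average $P_n^\tau$ with weights $W_{i,n}(\tau)$, also in the centring. Any minimizers may be selected, so $m$ is now allowed to be any bounded function. The iterates are $\hat\theta_n^{(r+1)}=M_n(\hat\theta_n^{(r)})$. We add two conditions.

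- **A4.** The bounds in A3 are uniform in $y$. With probability one, $\Psi(y,\cdot)$ is differentiable at $u_0$.
- **A5.** The kernel $K$ is even, nonnegative, continuous and of bounded variation, with integral one. Also $h_n\to0$ and $nh_n/\log n\to\infty$.

With the CH function, both $\rho_\phi$ and $\rho^*$ satisfy A4 unless $u_0$ has an atom in the countable set where some $d_j$ equals $0.5$.

We allow the responses with indices in a set $I_n$ to be replaced by arbitrary counts, and put

$$\varepsilon_n=\max\Big\{|I_n|/n,\ \sup_\tau\sum_{i\in I_n}W_{i,n}(\tau)\Big\}.$$

**Theorem 4.1.** *Assume A1–A5.*

*(a) Suppose that $\max\{\operatorname{spr}(J),\ell\}<R<1$. There are constants $C,\epsilon_0>0$ and random variables $\zeta_n\to0$ a.s. with the following property. Almost surely, for all large $n$, whenever $\|\hat\theta_n^{(0)}-\theta_0\|\le\epsilon_0$ and $\varepsilon_n\le\epsilon_0$,*

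$$\|\hat\theta_n^{(r)}-\theta_0\|\le CR^r\|\hat\theta_n^{(0)}-\theta_0\|+C\varepsilon_n+\zeta_n\qquad\text{for all }r\ge0 .$$

*(b) Suppose that $\operatorname{spr}(J)>\max(1,\ell)$ and $I_n=\emptyset$. There is a closed ball $\mathcal B\subset\Theta$ around $\theta_0$ with the following property. For each starting value in an open dense subset of $\mathcal B$, there is an $r$ such that, almost surely, $\hat\theta_n^{(r)}\notin\mathcal B$ for all large $n$, where $\mathcal B$ is extended to bounded $m$ with the same radius.*

The proof is in the Appendix. Bounds of the form (a) are known for parametric EM [19]. The additional difficulty here is that kernel smoothers do not converge in operator norm.

Combining (a) with Theorem 3.4 gives consistency of the computed estimator.

**Corollary 4.1.** *Under A1–A5, start the modified algorithm within distance $\epsilon_0$ of $\theta_0$. If $\varepsilon_n\to0$ a.s., then $\|\hat\theta_n^{(r_n)}-\theta_0\|\to0$ a.s. for every sequence $r_n\to\infty$.*

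## 5. Examples

**Example 5.1 (recoding a factor).** Let $t$ be uniform. Given $t$, let $\mathbf x$ take the values $(0,0),(1,0),(0,1)$ with probabilities proportional to $1,1,1+t$. Take $\mathbf z=1$, a constant $m_0$ and unit weights. Write $A_0,A_1$ for the values of $A$ at the first two levels.

The regression on $(1,\mathbf x)$ given $t$ is saturated, so $\Lambda_{12}(t)=(A_0-A_1)\mu_2(t)$. For $\mathbf e=(1,0)^\top$ we have $C_{\mathbf e}=\operatorname{diag}(0,1/V_{22})$. Therefore

$$\operatorname{spr}(T_{\mathbf e})=|A_0-A_1|\,\frac{\operatorname{Var}_1(\mu_2(t))}{\operatorname{Var}_1(x_2)} .$$

Since $\mu_2$ is strictly increasing, this is positive whenever $A_0\neq A_1$. That can be arranged for every loss $\rho^*$, including the likelihood, because $0<A<1-B\to0$ as $\lambda\to0$. Coding $x_1$ as $L,L+1$ instead of $0,1$ then makes the uncentred algorithm unstable for all large $L$.

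**Example 5.2 (good leverage points).** Use the likelihood loss with $\theta_0=0$, so that $\lambda=1$ and $\pi=1/2$. For $L\ge1$, let $(x,z)$ be uniform on $\{\pm(L,1),\pm(1,L)\}$ and independent of $t$. With unit weights, the rate is at most $A+B=3/(1+e)<0.81$.

Now take $\omega_1=\min(1,x^{-2})$ and $\omega_2=\min(1,z^{-2})$. By (2), $J$ acts on the directions with $\delta_m=0$ as

$$\frac1{1+e}\begin{pmatrix}1&k\\2k&2\end{pmatrix},\qquad k=\frac{L+L^{-1}}2 .$$

This matrix has an eigenvalue above one exactly when $2k^2>e(e-1)$. The weights alone therefore make $\theta_0$ unstable for every $L\ge2.69$.

## 6. Conclusions

Unbiased estimating equations do not make a robust EM-like algorithm converge. In the PLZIP model, the origin of the covariates, the bounded loss and the separate weights can each make the true parameter unstable. This does not conflict with the simulations of [4], where $\lambda\ge e^{-1}$ and $\mathbf x$ lies in the unit square and is independent of $t$.

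Centring Step 2, using one common weight and robustifying only the positive counts remove all three obstructions. Our convergence guarantees are local. We have not studied distant starting values, the limiting distribution of the modified estimator or its finite-sample efficiency.

## Appendix

**Proof of Lemma 2.2.** (a) Put $D_\theta=E_0[w_\theta-w_{\theta_0}\mid\mathbf v]$. Since $w_{\theta_0}$ is the posterior probability of a structural zero,

$$E_0[\mathcal L_\theta(u)\mid\mathbf v]=\omega_1\{(1-\pi)E_\lambda\rho(Y,u)-D_\theta\,\rho(0,u)\},\qquad E_0[w_\theta\mid\mathbf v]=\pi+D_\theta .$$

By A1–A3, at $\theta=\theta_0$ each step has the true value as its only minimizer. Consider the steps in order. By continuity and compactness, their minimizers tend to the true values as $\theta\to\theta_0$, uniformly in $\tau$. They are therefore interior and satisfy the first-order conditions.

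The map $\theta\mapsto D_\theta$ is smooth, with derivative $\pi(1-\pi)B(\lambda g_1+g_2)$ at $\theta_0$. Moreover,

$$E_\lambda\Psi(Y,u)=\sum_j\{p_j(u_0)-p_j(u)\}\Psi(j,u)=(u-u_0)\,\bar a(u),$$

where $\bar a$ is locally Lipschitz and $\bar a(u_0)=a(\lambda)$. With $\delta=\theta-\theta_0$, the conditional count score and logistic score thus equal

$$\alpha_1(u-u_0-F_1)\qquad\text{and}\qquad\alpha_2\{\mathbf z^\top(\gamma'-\gamma_0)-F_2\},\tag{A.1}$$

up to remainders. The remainders vanish at the true values and have Lipschitz constant $O(\epsilon)$ within distance $\epsilon$ of them, uniformly in $\mathbf v$. In the centred case, $\mathbf c_\theta-\mu$ is Lipschitz in $\theta$ and vanishes at $\theta_0$. It multiplies either $\beta'-\tilde\beta$ or the conditional score, so it contributes a remainder of the same kind.

Each first-order condition is therefore a system of weighted least squares equations with a uniformly invertible matrix, plus such a remainder. Subtracting the equations for two solutions shows that the solution is unique and Lipschitz in $\theta$. It also shows that the solution differs from the least squares solution by a map whose Lipschitz constant tends to zero with the radius. Uniqueness gives continuity in $\tau$.

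It remains to solve the linear equations. Step 1 regresses $F_1$ on $(1,\mathbf x)$ under $\mathbb E_1[\,\cdot\mid t]$. Its slope is $\mathbf b(t)$, and its residual is orthogonal to $\mathbf x-\mathbf c(t)$. The predictor in Step 2 is the Step 1 fit plus $(\mathbf x-\mathbf c)^\top(\delta'_\beta-\mathbf b)$. Its normal equation is thus $\mathbb E_1[S(\delta_\beta'-\mathbf b)]=0$. The other two formulas in (2) follow directly from (A.1).

(b) If $\operatorname{spr}(J)<1$, then $J$ is a contraction in an equivalent norm, and so is $M$ near $\theta_0$.

In the other case, choose $\max(1,\ell)<R_1<R_2<\operatorname{spr}(J)$ so that there is no spectrum in $R_1\le|\zeta|\le R_2$. There is an invariant splitting $\Theta=X^+\oplus X^-$ with $X^+\ne\{0\}$. In suitable equivalent norms, $J$ multiplies lengths by at least $R_2$ on $X^+$ and by at most $R_1$ on $X^-$. Use the maximum of these two norms, and choose $\mathcal B$ so that $M-J$ has Lipschitz constant $\epsilon<(R_2-R_1)/2$ on it.

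Suppose that two distinct points of $\mathcal B$ differ by a vector in the cone $\|\delta^-\|\le\|\delta^+\|$. Then so do their images, and their distance grows by a factor of at least $R_2-\epsilon>1$. Their orbits cannot both stay in $\mathcal B$. The set of points whose orbits stay in $\mathcal B$ is closed and meets each translate of $X^+$ at most once. It is therefore nowhere dense. ∎

**Proof of Theorem 3.2.** (a) For $\lambda=e^u\le1$ we have $1+\lambda/2\le\lambda_+<2$. The numbers

$$k_j=\frac{p_j(j-\lambda_+)}{p_1(\lambda_+-1)},\qquad j\ge2,$$

are positive, sum to one, and satisfy $k_j\le2(j-1)\lambda^{j-2}/j!$. By (3), $\Delta\ge0$ if and only if

$$\varphi(d_1)(1-\lambda)\le\sum_{j\ge2}k_j\,\varphi(d_j)(j-\lambda).\tag{A.2}$$

Suppose that this holds for all small $\lambda$. Put $\bar\phi=\sup\phi-\phi$, which is positive and decreases to zero. Since $d_j'=\lambda-j$, the integral of $\varphi(d_j)(j-\lambda)$ over $(-\infty,u]$ is $\bar\phi(d_j(u))$.

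Integrate (A.2), using $d_j\ge d_2$ for $j\ge2$ and $\sum_{j\ge3}(j-1)/j!=1/2$. Since $d_2(u)=2d_1(u-\log2)$, this gives

$$\bar\phi(d_1(u))\le(1+e^u)\,\bar\phi(d_2(u))\le(1+e^u)\,\bar\phi(d_1(u-\log2)).$$

Iterating $k$ times yields $\bar\phi(d_1(u))\le\exp(2e^u)\,\bar\phi(d_1(u-k\log2))$. The right side tends to zero, a contradiction.

For the CH loss, $\varphi$ is nonincreasing. If $\lambda\le0.1$, then

$$\sum_{j\ge2}k_j(j-\lambda)\le2-\lambda+\tfrac23\lambda e^\lambda\le2,$$

so the right side of (A.2) is at most $2\varphi(d_2)$. Also $d_1\ge1.4$ and $d_2=2d_1+\log4-\lambda\ge2d_1+1.28$. The function $\sqrt{2d+1.28}-\sqrt d$ increases for $d\ge0.64$ and exceeds $0.83$ at $d=1.4$. Hence $\varphi(d_1)/\varphi(d_2)>e^{0.83}>2/0.9$, and (A.2) fails.

(b) By (2), the direction with constant predictors $g_1=A/\lambda$ and $g_2=B$ is an eigenvector with eigenvalue $A+B$. By (1), $A+B>1$, so $A>0$ and $\ell=A<A+B$. Lemma 2.2 gives instability.

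For the second solution, consider

$$H(u)=\sum_{j\ge1}\{p_j^+(u_0)-p_j^+(u)\}\Psi(j,u).$$

As $u\to u_0$, we have $H(u)/(u-u_0)\to\Delta(\lambda)/(1-e^{-\lambda})<0$. For $j\ge2$, the function $p_j^+$ increases on $u\le0$, because $\lambda_+<2$ there. Consequently,

$$H(0)=\sum_{j\ge2}\{p_j^+(0)-p_j^+(u_0)\}\,\varphi(d_j(0))\,(j-1)>0 .$$

So $H(u^*)=0$ for some $u^*\in(u_0,0)$. Let $\theta^*$ have constant mean $\lambda^*=e^{u^*}$ and constant mixing probability $\pi^*\in(\pi,1)$, defined by

$$(1-\pi^*)(1-e^{-\lambda^*})=(1-\pi)(1-e^{-\lambda}).$$

Both scores at $\theta^*$ have conditional mean zero under $\theta^*$. The two models give $\{y=0\}$ the same probability. Passing from $\theta^*$ to $\theta_0$ therefore leaves the conditional mean of the logistic score unchanged, and changes that of the count score by $\omega_1P(y>0)H(u^*)=0$. ∎

**Proof of Theorem 4.1.** *Uniform laws of large numbers.* We use a standard consequence of Theorem II.37 of [20]; see also the appendices of [4, 10]. Under A1 and A5, almost surely, $(nh_n)^{-1}\sum_iK((\tau-t_i)/h_n)$ is eventually bounded away from $0$ and $\infty$, uniformly in $\tau$. Moreover, for each bounded continuous $f(y,\mathbf v)$,

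$$\sup_\tau\big|P_n^\tau f-E_0[f\mid t=\tau]\big|\to0\quad\text{a.s.}\tag{A.3}$$

Apply (A.3) to $\mathbb 1\{y=j\}$ times a countable dense subset of $C(\mathcal V)$. By approximation, (A.3) then holds on a single event of probability one for all bounded continuous $f(y,\mathbf v,\vartheta)$, uniformly over $\vartheta$ in a compact set. The same is true for $P_n$.

Below, averages refer to the uncontaminated sample. By A4, contamination changes each criterion and its gradient by $O(\varepsilon_n)$.

*Part (b).* Take the ball from Lemma 2.2, and let $\theta_n\to\theta\in\mathcal B$. By (A.3), step by step, the sample criteria converge uniformly to the population criteria. These have unique minimizers, continuous in $\tau$. Thus $M_n(\theta_n)\to M(\theta)$. Induction up to the first exit time of the population orbit proves (b).

*Part (a): the linear approximation.* Put $\bar{\mathbf x}=(1,\mathbf x^\top)^\top$ and

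$$Z=(1-w_{\theta_0})\,\omega_1\Psi(y,u_0),\qquad \chi=(1-w_{\theta_0})\,\omega_1\,\partial_u\Psi(y,u_0),$$

$$U=w_{\theta_0}(1-w_{\theta_0})(\lambda g_1+g_2),\qquad U_1=\omega_1\psi\,U,\qquad U_2=\omega_2U .$$

Given $\mathbf v$, the variables $Z$, $\chi$ and $U_k$ have means $0$, $\alpha_1$ and $\alpha_kF_k$. With $\mathbf c=\mu$ in the centred case, define $J_n\delta=\delta'$ by

$$\begin{aligned}
(\tilde\delta_m,\tilde\delta_\beta)(\tau)&=E_0[\alpha_1\bar{\mathbf x}\bar{\mathbf x}^\top\mid t=\tau]^{-1}P_n^\tau[U_1\bar{\mathbf x}],\\
\delta_\beta'&=E_0[\alpha_1(\mathbf x-\mathbf c)(\mathbf x-\mathbf c)^\top]^{-1}P_n\big[(\mathbf x-\mathbf c)\{U_1-\chi(\tilde\delta_m+\mathbf c^\top\tilde\delta_\beta)\}\big],\\
\delta_\gamma'&=E_0[\alpha_2\mathbf z\mathbf z^\top]^{-1}P_n[U_2\mathbf z],\\
\delta_m'(\tau)&=P_n^\tau[U_1]/E_0[\alpha_1\mid t=\tau]-\mu(\tau)^\top\delta_\beta' .
\end{aligned}$$

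We claim that for each $\epsilon>0$ there is $\epsilon_1>0$ such that, for large $n$ and uniformly over $\|\delta\|,\varepsilon_n\le\epsilon_1$,

$$\|M_n(\theta_0+\delta)-\theta_0-J_n\delta\|\le\epsilon\|\delta\|+C\varepsilon_n+o(1).\tag{A.4}$$

In Step 1, the sample criterion is within $O(\|\delta\|+\varepsilon_n)+o(1)$ of the population criterion at $\theta_0$. Its minimizers are therefore interior, and their deviation $\vartheta$ from $(m_0(\tau),\beta_0)$ is uniformly small. Now $w_\theta-w_{\theta_0}=U+O(\|\delta\|^2)$, and $P_n^\tau|m_0(t)-m_0(\tau)|\to0$ uniformly. By (A.1) and (A.3), the first-order condition reads

$$E_0[\alpha_1\bar{\mathbf x}\bar{\mathbf x}^\top\mid t=\tau]\,\vartheta=P_n^\tau[U_1\bar{\mathbf x}]+O(|\vartheta|^2+\|\delta\|^2+\varepsilon_n)+o(1).$$

This gives the first formula with error $O(\|\delta\|^2+\varepsilon_n)+o(1)$. The same argument applies to the update of $\gamma$, and to Step 3 once Step 2 is treated.

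In Step 2, the sample centring satisfies $\|\mathbf c_n-\mathbf c\|_\infty=O(\|\delta\|)+o(1)$, and the minimizer is localized as before. Write its predictor as $u_0+\varsigma$, where

$$\varsigma=(\mathbf x-\mathbf c_n)^\top(\beta'-\beta_0)+\tilde m-m_0+\mathbf c_n^\top(\tilde\beta-\beta_0).$$

Let $\Omega_b$ be the supremum, over $0<|s|\le b$, of $|\{\Psi(y,u_0+s)-\Psi(y,u_0)\}/s-\partial_u\Psi(y,u_0)|$. By A4 and dominated convergence, $\lim_nP_n\Omega_b=E_0\Omega_b\to0$ as $b\to0$. If $\|\varsigma\|_\infty\le b$, the first-order condition becomes

$$P_n\big[(\mathbf x-\mathbf c_n)(Z+\chi\varsigma-U_1)\big]=O\big(\|\varsigma\|_\infty(P_n\Omega_b+\|\delta\|)+\|\delta\|^2+\varepsilon_n\big).$$

We have $P_n[(\mathbf x-\mathbf c)Z]\to0$. Replacing $\mathbf c_n$ by $\mathbf c$ produces only quadratic or $o(1)$ errors, except possibly in the term $P_n[Z(\mathbf c_n-\mathbf c)]$ of the centred case.

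To bound that term, expand the ratio defining $\mathbf c_n$. This gives

$$\mathbf c_n(\tau)-\mu(\tau)=\sum_jW_{j,n}(\tau)\,\mathbf k_j+O(\|\delta\|^2)+o(1),$$

where $\mathbf k_j$ is the value at $\mathbf v_j$ of the bounded function $(\alpha_{1,\theta}-\alpha_1)(\mathbf x-\mu(t))/E_0[\alpha_1\mid t]$. The sum contributes at most $C\max_j|\sum_iZ_iW_{j,n}(t_i)|$, whatever $\theta$ is. Given the covariates, the $Z_i$ are independent, bounded and centred, and eventually $\sum_iW_{j,n}(t_i)^2\le C/(nh_n)$. Hoeffding's inequality, A5 and the Borel–Cantelli lemma show that this maximum tends to zero a.s. Choosing first $b$ and then $\epsilon_1$ small proves (A.4).

*Part (a): powers of $J_n$.* The operators $J_n$ are uniformly bounded. By (A.3) and the strong law, almost surely $J_n\delta\to J\delta$ for all $\delta\in\Theta$. Let

$$\Gamma_n\delta=\big(\mathbf 0,\mathbf 0,\ \tau\mapsto P_n^\tau[U_1]/E_0[\alpha_1\mid t=\tau]\big).$$

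On directions of the form $(\mathbf 0,\mathbf 0,\delta_m)$, the norm of $\Gamma_n$ is at most $\ell+o(1)$. The range of $J_n-\Gamma_n$ lies in the fixed finite-dimensional space $\{(\delta_\beta,\delta_\gamma,-\mu^\top\delta_\beta)\}\subset\Theta$. On that space $J_n^i\to J^i$ in norm for each $i$.

Choose $\max\{\operatorname{spr}(J),\ell\}<R_1<R_2<R$. The identity

$$J_n^k=\Gamma_n^k+\sum_{j=0}^{k-1}J_n^{k-1-j}(J_n-\Gamma_n)\Gamma_n^j$$

gives $\limsup_n\|J_n^k\|\le C(k+1)R_1^k$, with $C$ independent of $k$. Hence, for one fixed $k$, we have $\|J_n^k\|\le R_2^k$ for all large $n$.

The norms $\|\delta\|_n=\sum_{j=0}^{k-1}R_2^{-j}\|J_n^j\delta\|$ are equivalent to $\|\cdot\|$ uniformly in $n$, and $\|J_n\delta\|_n\le R_2\|\delta\|_n$. Taking $\epsilon$ small in (A.4), we obtain

$$\|\hat\theta_n^{(r+1)}-\theta_0\|_n\le R\,\|\hat\theta_n^{(r)}-\theta_0\|_n+C\varepsilon_n+o(1).$$

For small $\epsilon_0$ and large $n$, induction keeps all iterates in the region where (A.4) holds. Summing the geometric series proves (a). ∎
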